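# A Short Proof of Global Convergence for Alternating Reweighted $\ell_1$ and Subspace Newton Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm IReNA of Wang, Yang and Zhu minimizes a smooth loss plus a concave sparsity penalty by alternating soft-thresholding and subspace Newton steps. We give a short, self-contained proof of its global convergence theorem. The original proof first keeps all nonzero components away from zero in order to bound the curvature of the penalty. We avoid that step: one convex function, which does not involve this curvature, controls both line searches. A median formula replaces the case analysis of the optimality residuals. We also make explicit two conditions on the Hessian shift that the original argument uses tacitly, and show by examples that the theorem fails if either is omitted.

## 1 Introduction

The problem of interest is
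$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n r(|x_i|), \tag{$\mathscr P$}
$$
with $\lambda>0$ and a twice continuously differentiable loss $f$ that need not be convex. The class of penalties is that of [1].

**Assumption 1.** The function $r:[0,\infty)\to[0,\infty)$ vanishes at $0$. On $(0,\infty)$ it is $\mathcal C^2$, with $r'>0$ and $r''\le0$.

The slope $r'(0^+)$ may be infinite, as it is for $r(t)=t^p$ with $0<p<1$.

Wang, Yang and Zhu [1] introduced IReNA for this problem. Their main result, [1, Theorem 2], says that its steps and optimality residuals tend to zero and that every cluster point is stationary. This paper gives a simpler proof for the same algorithm and the same class of problems.

### 1.1 Related Work

**First-order methods.** Reweighted $\ell_1$ methods majorize a concave penalty by its tangent [2, 3]. The rule that reduces the perturbation only on the support comes from [4]. The median form of a soft-thresholding step appears in Tseng and Yun [5]. The scaling inequality that we derive from it is a case of the known monotonicity of the gradient mapping [6, Chapter 10].

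**Second-order methods.** The residuals, the inexactness conditions and the projected line search of IReNA descend from the method of Chen, Curtis and Robinson [7] for convex $\ell_1$ problems. That analysis assumes uniformly positive definite and bounded Hessians. Without such control, Newton's method with line search can converge to a nonstationary point [8].

**Hybrid methods.** Measuring a Newton step against a proximal gradient step is a standard way to obtain global convergence; see [9, 10]. Wu, Pan and Yang [11] combine the two steps for $\ell_p$ penalties, and use a sublevel set of the proximal model to analyze their first-order line search. The recent method of Xia, Tao and Yin [12] uses local Lipschitz moduli of the restricted Hessian. The only earlier proof for IReNA known to us is that of [1]. It applies the tangent bound to the soft-thresholding step, but treats the Newton step through a Lipschitz constant for the gradient of the whole perturbed objective.

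### 1.2 Contributions

(i) **One argument for both line searches.** Every point in the zero sublevel set of a single convex function passes both acceptance tests. This gives stepsize bounds that do not involve $r''$.

(ii) **No separation of the support from zero.** Concavity bounds the Newton matrix from above whenever the shift is bounded. For shifts that depend on the iterate, the sign test preceding the Newton step supplies the missing bound. No component has to be followed along the trajectory.

(iii) **Explicit conditions on the shift.** The algorithm in [1] asks only that the shift $\zeta_k$ make the Newton matrix positive definite. Its analysis uses uniform eigenvalue bounds, asserted in [1, Lemma 5] without reference to $\zeta_k$. With unrestricted shifts, both those bounds and the theorem are false (Section 4). Assumption 3 supplies the missing conditions. Our theorem also covers every run in which the bounds used in [1] hold.

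The table compares the two proofs. We use no result from the references.

| Task | Proof in [1] | This paper |
|---|---|---|
| Relating residuals to steps | Proposition 1, Lemma A, a lemma from [7] | Median formula (Lemma 1) |
| Stepsize bounds | Lemmas 2–5 and Theorem 1 | One convex function (Lemma 2) |
| Upper bound on the Newton matrix | Contradiction along the trajectory (Lemma 5) | $r''\le0$ and identity (6) |
| Decrease per iteration | Four residual estimates | Comparison (11) with the thresholding step |

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathcal B_\rho:=\{x:\|x\|\le\rho\}$, and $\mathcal I^k:=\{i:x^k_i\ne0\}$. Vectors indexed by a subset of the coordinates are extended by zeros. The median of three numbers is $\operatorname{mid}(\cdot,\cdot,\cdot)$. Soft-thresholding and projection onto the closed orthant of $x$ are
$$
[\mathbb S_\omega(v)]_i:=v_i-\operatorname{mid}(-\omega_i,v_i,\omega_i),\qquad
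[\mathbb P(y;x)]_i:=\operatorname{sgn}(x_i)\max\{0,\operatorname{sgn}(x_i)y_i\}.
$$

## 2 The IReNA Iteration

**Definition 1 (Stationary point).** A point $x$ is stationary for $(\mathscr P)$ if $0\in\nabla_if(x)+\lambda\,\partial(r\circ|\cdot|)(x_i)$ for every $i$.

The subdifferential at $0$ contains every real number of modulus at most $r'(0^+)$. It therefore suffices to verify
$$
\nabla_if(x)+\lambda r'(|x_i|)\operatorname{sgn}(x_i)=0\ \text{ if }x_i\neq0,\qquad
|\nabla_if(x)|\le\lambda r'(0^+)\ \text{ if }x_i=0. \tag{1}
$$

The algorithm maintains an iterate $x^k$ and a perturbation $\epsilon^k$ with positive entries. Define
$$
F(x;\epsilon):=f(x)+\lambda\sum_i r(|x_i|+\epsilon_i),\qquad
\omega^k_i:=\lambda r'(|x^k_i|+\epsilon^k_i),\qquad
G_k(x):=f(x)+\sum_i\omega^k_i|x_i|.
$$
The function $F(x;\epsilon)$ is nondecreasing in $\epsilon$ and is at least $F(x)$. Since $r$ lies below its tangents,
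$$
F(y;\epsilon^k)-F(x^k;\epsilon^k)\le G_k(y)-G_k(x^k)\qquad\text{for all }y. \tag{2}
$$
The fixed parameters are $\eta_\Phi,\eta_\Psi\in(0,1]$, $\gamma_\alpha,\gamma_\beta,\gamma_\epsilon\in(0,1)$ and $\eta,\nu,\xi_\alpha,\xi_\beta,\bar\beta>0$.

### 2.1 Optimality Measure and Subspace Determination

At iteration $k$, put $a_i:=\nabla_if(x^k)-\omega^k_i$ and $b_i:=\nabla_if(x^k)+\omega^k_i$. The residuals of the zero and nonzero components are
$$
\Psi^k_i:=\begin{cases}b_i,&x^k_i=0,\ b_i<0,\\ a_i,&x^k_i=0,\ a_i>0,\\ 0,&\text{otherwise},\end{cases}
\qquad
\Phi^k_i:=\begin{cases}0,&x^k_i=0,\\ \min\{b_i,\max\{x^k_i,a_i\}\},&x^k_i>0,\ b_i>0,\\ \max\{a_i,\min\{x^k_i,b_i\}\},&x^k_i<0,\ a_i<0,\\ \nabla_if(x^k)+\omega^k_i\operatorname{sgn}(x^k_i),&\text{otherwise}.\end{cases}
$$
If $\|\Psi^k\|\ge\eta\|\Phi^k\|$, the working set $\mathcal W_k$ is any subset of the support of $\Psi^k$ with $\|\Psi^k_{\mathcal W_k}\|\ge\eta_\Psi\|\Psi^k\|$. Otherwise it is any subset of the support of $\Phi^k$ with $\|\Phi^k_{\mathcal W_k}\|\ge\eta_\Phi\|\Phi^k\|$.

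Let $R^k:=\Psi^k+\Phi^k$. The two supports are disjoint, so $\|R^k\|^2=\|\Psi^k\|^2+\|\Phi^k\|^2$. In both cases, with $\kappa:=\min\{\eta\eta_\Psi,\eta_\Phi\}/\sqrt{1+\eta^2}$,
$$
R^k_i\neq0\ \text{ for } i\in\mathcal W_k,\qquad \|R^k_{\mathcal W_k}\|\ge\kappa\|R^k\|. \tag{3}
$$

### 2.2 The Soft-Thresholding Step

For $\beta>0$, let $y^k(\beta)$ equal $\mathbb S_{\beta\omega^k}(x^k-\beta\nabla f(x^k))$ on $\mathcal W_k$ and $x^k$ elsewhere. Among all $y$ that agree with $x^k$ outside $\mathcal W_k$, it minimizes
$$
\langle\nabla f(x^k),y-x^k\rangle+\sum_i\omega^k_i(|y_i|-|x^k_i|)+\frac1{2\beta}\|y-x^k\|^2. \tag{4}
$$
The iterative soft-thresholding (IST) step is $\hat x^k:=y^k(\hat\beta_k)$, where $\hat\beta_k$ is the first of $\bar\beta,\gamma_\beta\bar\beta,\gamma_\beta^2\bar\beta,\dots$ for which
$$
\hat\Delta_k:=G_k(x^k)-G_k(\hat x^k)\ge\tfrac{\xi_\beta}2\|\hat x^k-x^k\|^2. \tag{5}
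$$

**Lemma 1.** *For every $i$, $R^k_i=\operatorname{mid}(a_i,x^k_i,b_i)$. For $i\in\mathcal W_k$ and $\beta>0$,*
$$|y^k_i(\beta)-x^k_i|\ge\min\{1,\beta\}\,|R^k_i|.$$

*Proof.* Since $a_i<b_i$, the median equals both $\min\{b_i,\max\{x_i^k,a_i\}\}$ and $\max\{a_i,\min\{x_i^k,b_i\}\}$. This agrees with $\Psi_i^k+\Phi_i^k$ in each case of the definition.

The formula for $\mathbb S$ gives $x^k_i-y^k_i(\beta)=\operatorname{mid}(\beta a_i,x^k_i,\beta b_i)$. If $R^k_i>0$, two of $a_i,x^k_i,b_i$ are at least $R^k_i$. Hence two of $\beta a_i,x^k_i,\beta b_i$ are at least $\min\{1,\beta\}R^k_i$, and so is their median. The case $R_i^k<0$ is symmetric. ∎

### 2.3 The Quadratic Subproblem and Projected Line Search

A Newton step is attempted at the iterations in
$$\mathcal Q:=\{k: R^k\ne0,\ \operatorname{sgn}(\hat x^k)=\operatorname{sgn}(x^k)\}.$$
Let $k\in\mathcal Q$. By (3) and Lemma 1, the IST step moves every working component. No sign changes, so $\emptyset\ne\mathcal W_k\subseteq\mathcal I^k$. Thus $g^k:=\nabla_{\mathcal W_k}F(x^k;\epsilon^k)$ exists, with entries $\nabla_if(x^k)+\omega_i^k\operatorname{sgn}(x_i^k)$, and soft-thresholding reduces to a gradient step:
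$$
\hat x^k-x^k=-\hat\beta_kg^k\ne0. \tag{6}
$$

Choose a shift $\zeta_k>0$ such that $H^k:=\nabla^2_{\mathcal W_k\mathcal W_k}F(x^k;\epsilon^k)+\zeta_kI\succ0$. The inexact Newton direction is any $d^k$ supported on $\mathcal W_k$ with
$$
\langle g^k,d^k\rangle\le-\frac{\|g^k\|^4}{\langle g^k,H^kg^k\rangle},\qquad
\langle g^k,d^k\rangle+\tfrac12\langle d^k,H^kd^k\rangle\le0. \tag{7}
$$

Let $\alpha_B:=\sup\{\alpha>0:\operatorname{sgn}(x^k+\alpha d^k)=\operatorname{sgn}(x^k)\}\in(0,\infty]$. The line search first tries those of $1,\gamma_\alpha,\gamma_\alpha^2,\dots$ that are at least $\alpha_B$. It then tries $\gamma_\alpha^j\min\{1,\alpha_B\}$ for $j=0,1,\dots$. It stops at the first trial value $\tilde\alpha_k$ for which $\tilde x^k:=\mathbb P(x^k+\tilde\alpha_kd^k;x^k)$ satisfies
$$
\tilde\Delta_k:=F(x^k;\epsilon^k)-F(\tilde x^k;\epsilon^k)\ge\tfrac{\xi_\alpha}2\|\tilde x^k-x^k\|^2. \tag{8}
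$$
This is [1, Algorithm 2] with its trial values written out. The projection has no effect for $\alpha\le\alpha_B$, and the signs are preserved exactly when $\alpha<\alpha_B$.

### 2.4 Main Algorithm

**Algorithm 1 (IReNA [1]).** Given $x^0$ and $\epsilon^0>0$, repeat for $k=0,1,\dots$

1. Choose $\mathcal W_k$ and compute $\hat x^k$.
2. If $k\in\mathcal Q$, compute $\tilde x^k$. Set $x^{k+1}:=\tilde x^k$ if $\operatorname{sgn}(\tilde x^k)=\operatorname{sgn}(x^k)$ or $\tilde\Delta_k\ge\nu\hat\Delta_k$.
3. In all other cases, set $x^{k+1}:=\hat x^k$.
4. Choose $\epsilon^{k+1}_i\in(0,\gamma_\epsilon\epsilon^k_i]$ for $i\in\mathcal I^{k+1}$, and keep the other entries of $\epsilon^k$.

Step 4 follows the text of [1, Section 2.5]; the pseudocode there misprints the index set. We omit the stopping test. At the zero tolerance used in the analysis of [1], it applies only when $x^k=0$ and $R^k=0$, and Algorithm 1 is then constant.

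For each $i$, either $i\in\mathcal I^k$ only finitely often or $\epsilon_i^k\to0$. Hence, with $\max\emptyset:=0$,
$$
\max_{i\in\mathcal I^k}\epsilon^k_i\to0. \tag{9}
$$

## 3 Convergence Analysis

Assumption 1 and the following assumption from [1] hold throughout.

**Assumption 2.** The level set $\{x:F(x)\le F(x^0;\epsilon^0)\}$ lies in some ball $\mathcal B_\rho$.

Put $L:=\max_{x\in\mathcal B_{\rho+1}}\|\nabla^2f(x)\|$, $\xi:=\max\{\xi_\alpha,\xi_\beta\}$ and $\Lambda:=L+\xi$. For $k\in\mathcal Q$, let $\mu_k>0$ be the smallest eigenvalue of $H^k$.

**Lemma 2 (Well-posedness).** *Both line searches terminate, $F(x^k;\epsilon^k)$ is nonincreasing, and $x^k,\hat x^k\in\mathcal B_\rho$. Moreover,*
$$
\hat\beta_k\ge\underline\beta:=\min\{\bar\beta,\gamma_\beta/\Lambda\},\qquad
\tilde\alpha_k\ge\min\{1,\gamma_\alpha\mu_k/\Lambda\}\ \text{ whenever }\operatorname{sgn}(\tilde x^k)=\operatorname{sgn}(x^k).
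$$

*Proof.* Suppose inductively that $F(x^k;\epsilon^k)\le F(x^0;\epsilon^0)$, and drop the iteration superscript. Every $y$ with $F(y;\epsilon)\le F(x;\epsilon)$ then lies in $\mathcal B_\rho$. Consider the convex function
$$
q(y):=\langle\nabla f(x),y-x\rangle+\sum_i\omega_i(|y_i|-|x_i|)+\tfrac\Lambda2\|y-x\|^2 .
$$
For $y\in\mathcal B_{\rho+1}$, inequality (2) and Taylor's theorem for $f$ give
$$
F(y;\epsilon)-F(x;\epsilon)\le G_k(y)-G_k(x)\le q(y)-\tfrac\xi2\|y-x\|^2. \tag{10}
$$
So the set $\{q\le0\}$ has no point with $\rho<\|y\|\le\rho+1$. It is convex and contains $x$, so it lies in $\mathcal B_\rho$. By (10), *every trial point with $q(y)\le0$ passes both tests (5) and (8).*

The minimum of (4) is at most $0$, its value at $x$. Hence $q(y(\beta))\le0$ for $\beta\le1/\Lambda$, and the IST search stops with $\hat\beta_k\ge\underline\beta$.

For $0<\alpha\le\alpha_B$, the point $x+\alpha d$ lies in the closed orthant of $x$, where each $|y_i|$ is linear. The second inequality in (7) gives
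$$
q(x+\alpha d)=\alpha\langle g,d\rangle+\tfrac\Lambda2\alpha^2\|d\|^2\le\tfrac\alpha2(\Lambda\alpha-\mu_k)\|d\|^2 .
$$
So every trial value $\alpha\le\min\{\alpha_B,\mu_k/\Lambda\}$ is accepted, and this search also stops. If its output preserves the signs, then $\tilde\alpha_k<\alpha_B$. In that case either $\tilde\alpha_k=1$, or the preceding trial value $\tilde\alpha_k/\gamma_\alpha\le\alpha_B$ was rejected and therefore exceeds $\mu_k/\Lambda$.

By (2), (5) and (8), neither $\hat x$ nor $\tilde x$ increases $F(\cdot\,;\epsilon)$. Reducing $\epsilon$ cannot increase the objective either, which completes the induction. ∎

### 3.1 Global Convergence

The remaining hypothesis concerns the choice of the shift.

**Assumption 3.**

(i) There is $\mu>0$ such that $H^k\succeq\mu I$ for all $k\in\mathcal Q$.

(ii) For each $T<\infty$, the shifts $\zeta_k$ are bounded over those $k\in\mathcal Q$ with $\max_{i\in\mathcal W_k}r'(|x^k_i|)\le T$.

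Any bounded sequence of shifts satisfies (ii). The condition also allows rules that blow up as a working component approaches zero, including the rule in [1, Section 4.1]; see Remark 1.

**Theorem 1 (Global convergence).** *Under Assumptions 1–3, Algorithm 1 satisfies*
$$
\|x^{k+1}-x^k\|\to0,\qquad\|\epsilon^{k+1}-\epsilon^k\|\to0,\qquad\|\Phi^k\|\to0,\qquad\|\Psi^k\|\to0,
$$
*and every cluster point of $\{x^k\}$ is stationary for $(\mathscr P)$. The same holds if Assumption 3(ii) is replaced by boundedness of $\{H^k\}$.*

*Proof.* **Step 1: successive differences.** Let $D_k:=F(x^k;\epsilon^k)-F(x^{k+1};\epsilon^{k+1})\ge0$. Since $F(x^k;\epsilon^k)\ge\min_{\mathcal B_\rho}f$, we have $\sum_kD_k<\infty$. By (2), (5) and (8),
$$D_k\ge\tfrac12\min\{\xi_\alpha,\xi_\beta\}\|x^{k+1}-x^k\|^2,$$
which gives the first limit. The second holds because each $\epsilon^k_i$ is positive and nonincreasing.

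**Step 2: there is $M$ with $H^k\preceq MI$ for all $k\in\mathcal Q$.** If $\{H^k\}$ is assumed bounded, there is nothing to prove. Otherwise, $r''\le0$ gives $H^k\preceq(L+\zeta_k)I$, so it suffices to bound $\zeta_k$.

If $r'(0^+)<\infty$, apply Assumption 3(ii) with $T=r'(0^+)$. Suppose $r'(0^+)=\infty$. By (6), $\|g^k\|\le2\rho/\underline\beta$, so the weights $\omega_i^k\le|g_i^k|+|\nabla_if(x^k)|$ are uniformly bounded for $k\in\mathcal Q$ and $i\in\mathcal W_k$. For these indices, therefore, $|x_i^k|+\epsilon_i^k\ge2\delta$ with a fixed $\delta>0$. By (9), $|x_i^k|\ge\delta$ once $k$ is large. Apply Assumption 3(ii) with $T=r'(\delta)$.

**Step 3: residuals.** We claim that there is $c>0$ such that
$$
D_k\ge c\,\|\hat x^k-x^k\|^2\qquad\text{for all }k. \tag{11}
$$
Unless a sign-preserving Newton step is taken, Algorithm 1 and (2) give $D_k\ge\min\{1,\nu\}\hat\Delta_k$, and (5) applies.

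For a sign-preserving Newton step, the first inequality in (7) and the Cauchy–Schwarz inequality give $\|d^k\|\ge\|g^k\|/M$. Put $\underline\alpha:=\min\{1,\gamma_\alpha\mu/\Lambda\}$. By Lemma 2 and (6),
$$
\|\tilde x^k-x^k\|=\tilde\alpha_k\|d^k\|\ge\frac{\underline\alpha}{M}\|g^k\|\ge\frac{\underline\alpha}{M\bar\beta}\|\hat x^k-x^k\|,
$$
and (8) applies. This proves (11).

Lemma 1 and (3) give $\|\hat x^k-x^k\|\ge\kappa\min\{1,\underline\beta\}\|R^k\|$. Hence $\sum_k\|R^k\|^2<\infty$, and both residuals tend to zero.

**Step 4: cluster points.** Let $x^k\to x^*$ along a subsequence. The median $R_i^k$ lies in $[a_i,b_i]$, so
$$|\nabla_if(x^k)-R_i^k|\le\omega_i^k\le\lambda r'(0^+).$$
Passing to the limit proves (1) when $x_i^*=0$.

If $x_i^*>0$, then eventually $R_i^k<x_i^k$ along the subsequence. This forces the median to be $b_i$, that is,
$$R_i^k=\nabla_if(x^k)+\lambda r'(x_i^k+\epsilon_i^k).$$
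By (9), the limit is $0=\nabla_if(x^*)+\lambda r'(x_i^*)$. The case $x_i^*<0$ is symmetric. ∎

### 3.2 Admissible Shifts

**Remark 1.** Suppose that $r'(0^+)=\infty$ or that $r''$ is bounded near $0$. These are the two cases treated in the proof of [1, Lemma 5], and they include all five penalties in [1, Table 1].

Consider the iterations with $\max_{i\in\mathcal W_k}r'(|x_i^k|)\le T$. The working weights are at most $\lambda T$, so $g^k$ is bounded. The values $r''(|x_i^k|)$ and $r''(|x_i^k|+\epsilon_i^k)$ for $i\in\mathcal W_k$ are bounded too: in the first case their arguments stay in a compact subset of $(0,\infty)$. Thus Assumption 3(ii) holds for every rule that is bounded in terms of these quantities.

One such rule is that of [1, Section 4.1],
$$
\zeta_k=10^{-8}+10^{-4}\|g^k\|^{1/2}+\min_{i\in\mathcal I^k}\{-\lambda r''(|x_i^k|)\}.
$$
As printed, it does not always make $H^k$ positive definite. With a maximum over $\mathcal W_k$ in place of the minimum, it also satisfies (i) for convex $f$ and $r(t)=t^p$. For arbitrary $f$, the rule
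$$\zeta_k=\mu+\max\{0,-\lambda_{\min}(\nabla^2_{\mathcal W_k\mathcal W_k}F(x^k;\epsilon^k))\}$$
satisfies both parts. The Appendix covers rules that grow with the curvature outside $\mathcal W_k$.

**Remark 2.** If $\zeta_k\le\bar\zeta$, Step 2 reduces to $M=L+\bar\zeta$. Step 3 then gives
$$\min_{k<K}\|R^k\|^2\le \frac{C\,\bigl(F(x^0;\epsilon^0)-\inf F\bigr)}{K},$$
where $C$ depends only on $L$, $\mu$, $\bar\zeta$ and the fixed parameters. It does not depend on the size of the smallest nonzero component.

## 4 Examples

Neither part of Assumption 3 can be dropped. Both examples take $\lambda=1$ and $r(t)=t$, and satisfy all the hypotheses stated in [1]. Here $F(x;\epsilon)-F(x)$ does not depend on $x$, so the perturbation plays no role.

**Example 1 (only (ii) fails).** Let $n=1$, $f=0$, $x^0=3$, $\bar\beta=\xi_\alpha=1$ and $\zeta_k=2^{k+1}$. While $x^k\ge2$, the IST step preserves the sign, $g^k=1$ and $H^k=\zeta_k$. The exact Newton step $-2^{-k-1}$ passes (8) with $\tilde\alpha_k=1$. Hence $x^k=2+2^{-k}$ converges to the nonstationary point $2$, and $\Phi^k=1$ for all $k$.

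**Example 2 (only (i) fails).** Let $n=2$, $f(x)=\frac14(x_1+x_2)^2$, $x^0=(2,2)$, $\bar\beta=1/8$ and $\xi_\alpha=32$. Put
$$e=(1,1),\qquad v=(1,-1),\qquad t_k=2^{k+2},\qquad \zeta_k=t_k^{-2}.$$
We construct a run with $\|x^k-x^0\|\le1-2^{-k}$ for all $k$.

Suppose this bound holds at iteration $k$. Then $x_i^k\in[1,3]$ and $s:=1+\frac12(x^k_1+x^k_2)\in[2,4]$. Thus $\Phi_i^k=\operatorname{mid}(s-2,x_i^k,s)\ge1$, and we may take $\mathcal W_k=\{1,2\}$. The IST step preserves the signs because $\bar\beta s\le\frac12$. We have $g^k=se$ and $H^k=\frac12ee^\top+\zeta_kI\succ0$. Choose
$$
d^k:=-\frac{s}{1+\zeta_k}\,e+t_kv .
$$
The first condition in (7) holds with equality. The left side of the second equals $1-s^2/(1+\zeta_k)<0$.

A trial point with a zero component is at distance at least $1$ from $x^k$. It fails (8), which would require a decrease of at least $16$, whereas $F\ge0$ and $F(x^k)\le F(x^0)=8$. So $x^{k+1}=x^k+\tilde\alpha_kd^k$. By (8) and convexity of $F$,
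$$16\,\tilde\alpha_k^2\|d^k\|^2\le-\tilde\alpha_k\langle g^k,d^k\rangle\le32\,\tilde\alpha_k.$$
Therefore $\|x^{k+1}-x^k\|\le2/\|d^k\|\le2/t_k=2^{-k-1}$, which completes the induction. Along this run $\Phi_i^k\ge1$ for all $k$, and the limit is not stationary.

## 5 Conclusion

Global convergence of IReNA follows from one convex majorant and a comparison of each step with the soft-thresholding step. Concavity of the penalty helps in both line searches, so no Lipschitz constant for its derivative is needed. The Hessian shift does need control, as the two examples show. The support identification and local rate results of [1] are separate statements and are not treated here.

## Appendix

This appendix is not used in the proof of Theorem 1. It shows that $\mathcal W_k$ may be replaced by $\mathcal I^k$ in Assumption 3(ii), which admits shifts defined by a maximum over the whole support. Only the case $r'(0^+)=\infty$ of Step 2 changes, and the following lemma settles it. The statement, and the idea that a large weight traps a component, come from [4] and [1, Lemma 5].

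**Lemma 3.** *Under Assumptions 1 and 2, if $r'(0^+)=\infty$, then $\inf\{|x_i^k|:k\ge0,\ i\in\mathcal I^k\}>0$.*

*Proof.* Fix $i$ and put $u_k:=|x_i^k|+\epsilon_i^k$. Call $k$ active if $x_i^{k+1}\notin\{0,x_i^k\}$.

At an active $k$ we have $i\in\mathcal W_k$. We also have $\hat x_i^k\ne0$, since otherwise the IST step would change a sign and give $x_i^{k+1}=0$. Hence $\hat\beta_k\omega_i^k<|x_i^k-\hat\beta_k\nabla_if(x^k)|$, and
$$\omega_i^k\le\rho/\underline\beta+\max_{\mathcal B_\rho}\|\nabla f\|.$$
It follows that $u_k\ge2\delta$ for a fixed $\delta>0$. At an inactive $k$ we have $u_{k+1}\le u_k$.

If $u_k<2\delta$ for some $k$, no iteration from $k$ on is active, so the $i$th component takes only finitely many values. Otherwise (9) gives $|x_i^k|\ge\delta$ for all large $k$ with $i\in\mathcal I^k$. ∎
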